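\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\cyc}{cyc}
\let\hat\widehat
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\x}{\bm{X}}
\newcommand{\vv}{\bm{v}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Sn}{\mathbf{S}_n}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
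\newcommand{\V}{\mathbf{V}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Root-$n$ inference on spiked eigenvalues and trace in a generalized spiked population model without independent components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the leading eigenvalues of a covariance matrix from $n$ i.i.d.\ centered observations of arbitrary dimension, with no model for the dependence among the coordinates. The standardized one-dimensional projections are assumed to have uniformly integrable fourth powers. The spikes are assumed to be fixed in number, separated, of comparable size, and above an explicit threshold that depends on the fourth moments of the data. We construct estimators that are jointly asymptotically normal with the sample trace at rate $\sqrt n$, together with consistent variance estimators. This yields confidence intervals and Johnson-Graybill-type tests in a setting where no function of the sample eigenvalues is consistent. For independent components the threshold is the usual phase transition. For the class of distributions with a given kurtosis bound, a matching lower bound is proved. The main tool is a second moment bound for sums over long self-avoiding cycles of the Gram matrix.
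\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\x_1,\ldots,\x_n$ be independent and identically distributed (i.i.d.) centered random vectors in $\mathbb{R}^p$ with covariance matrix $\Sig$, and let
\[
\Sn=\frac1n\sum_{i=1}^n\x_i\x_i^{\T}
\]
have eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$. In the spiked model of \citet{Johnstone01}, as generalized by \citet{BY12}, the spectrum of $\Sig$ consists of a few spikes $\alpha_1>\cdots>\alpha_m$ and a bulk $\beta_1\ge\cdots\ge\beta_{p-m}$. A basic task of principal component analysis is to give confidence intervals for the spikes and for their ratios to $\tr(\Sig)$.

For fixed $p$, this task requires no model. With four moments, $\sqrt n(\lambda_j-\alpha_j)$ is asymptotically normal \citep{Anderson63,Waternaux76}. Perturbation theory extends the result to high dimensions as long as the bulk is small enough for the bias of $\lambda_j$ to be negligible \citep{JW23}. For Gaussian data, \citet{Kol21} removed such biases in dimensions up to $n^{\gamma}$ with $\gamma<1$.

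When $p$ is comparable to $n$, the bias is of order one, and it is corrected by random matrix theory. The standard hypothesis is that $\x_i=\Sig^{1/2}\bm Y_i$, where $\bm Y_i$ has independent components. Above a phase transition, $\lambda_j$ then converges to an explicit function $\psi(\alpha_j)$ \citep{BBP05,BS06} and is asymptotically normal \citep{Paul07,BY08,BY12}, and $\psi$ can be inverted from the data \citep{BD12}. \citet{LHY20} obtained the joint limit of $\lambda_1,\ldots,\lambda_m$ and $\tr(\Sn)$, and used it to test whether a signal-to-noise ratio exceeds a given level. Later work removed the block structure of $\Sig$, allowed divergent spikes, and replaced the trace by general linear spectral statistics \citep{CHP20,JB21,ZZPZ22}.

The structural hypothesis behind these corrections matters. Parts of the theory extend to data whose quadratic forms concentrate; see \citet{CL26} for a recent example. But a common random scale in the coordinates already changes the limiting spectrum \citep{ElK09}. For multivariate $t$ data with $\|\Sig\|$ bounded and $\tr(\Sig)$ of order $n$, we have $\lambda_1\ge\max_i|\x_i|^2/n\to\infty$ in probability, whatever the spikes are. It is therefore natural to ask whether root-$n$ inference on a spike is possible in high dimensions under moment conditions alone, as it is for fixed $p$.

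This paper shows that it is, for a fixed number of separated spikes of comparable size above an explicit threshold. We assume that the fourth powers of the standardized projections of $\x_i$ are uniformly integrable. The dimension is arbitrary and the bulk is unknown. We construct estimators $\hat\alpha_j$ that are jointly asymptotically normal with $\tr(\Sn)$ (Theorem \ref{thm:clt}), and consistent estimators of their variances and of their covariances with the trace (Theorem \ref{thm:var}). To our knowledge, no central limit theorem for spike estimation at this level of generality was available when $p$ is comparable to $n$.

If all projections have kurtosis at most $\kappa$, our threshold condition holds whenever
\begin{equation}\label{eq:simple}
\frac{\kappa}{3}\cdot\frac1n\sum_{l}\frac{\beta_l^2}{(\alpha_m-\beta_l)^2}
\end{equation}
stays below one by a fixed margin. For $\kappa=3$ this is the distant spike condition of \citet{BY12}. For every $\kappa\ge3$ and every bulk spectrum separated from the spike, the spike can be undetectable once \eqref{eq:simple} exceeds one by a fixed margin (Theorem \ref{thm:lower}). Under independent components nothing is lost: all distant spikes are covered, and the asymptotic variance is the one given by random matrix theory.

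The estimators are built from the cycle statistics of \citet{KV17}, which are unbiased for $\tr(\Sig^\ell)$. \citet{KV18} used the corresponding path statistics under a bound on directional fourth moments. The variance bounds in these papers grow faster than exponentially in $\ell$, whereas a spike near the threshold emerges only for $\ell$ of order $\log n$. Self-avoiding walks of that length have been used to reach detection thresholds in block models and in spiked matrices with independent noise entries \citep{Mas14,HS17,DHS20}. There, an edge that is traversed only once has zero expectation. This fails for a Gram matrix, and our main technical result, Lemma \ref{lem:cycle}, replaces it by an argument that uses only fourth moments of projections. The estimation error turns out to be a series of degenerate $U$-statistics in which every order can contribute to the limit. These are higher order influence functions in the sense of \citet{Robins08}.

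We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_t$ for the $L^t$ norm. The vector $\x$ is a copy of $\x_1$, its law is $P$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(P)$ or $L^2(P^r)$. Also, $(n)_r=n(n-1)\cdots(n-r+1)$, and $\sum'$ denotes a sum over distinct indices in $\{1,\ldots,n\}$.

Section \ref{sec:model} describes the model and the threshold. Section \ref{sec:main} states the main results, and Section \ref{sec:app} applies them to signal-to-noise ratios. Section \ref{sec:proofs} contains the proofs.

\section{Generalized spiked population model and preliminaries}\label{sec:model}

The dimension $p$ and the law $P$ may depend on $n$ in any way, while $m<p$ is fixed. Let $\bm u_j$ be a unit eigenvector of $\Sig$ for $\alpha_j$, and put
\[
Z_j(x)=\bm u_j^{\T}x,\qquad \Pj_j=\bm u_j\bm u_j^{\T},\qquad \Q=\I-\sum_{j=1}^m\Pj_j,\qquad \V=\Q\Sig\Q .
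\]
For complex $z$ with $|z|>\beta_1$, define
\[
\R(z)=(z\I-\V)^{-1}\Q,\qquad h_z(x,y)=n^{-1/2}x^{\T}\R(z)y .
\]
Let $\cT_{z,z'}$ be the integral operator on $L^2(P)$ with kernel $h_zh_{z'}$. The threshold is described by
\[
\rho_n(\alpha)=\|\cT_{\alpha,\alpha}\|,\qquad \alpha>\beta_1 .
\]
Writing $\Sig_F=\E[F(\x)\x\x^{\T}]$, we have
\begin{equation}\label{eq:form}
\E[F(\x)(\cT_{z,z'}G)(\x)]=n^{-1}\tr\big(\Sig_F\R(z)\Sig_G\R(z')\big).
\end{equation}
Hence $\langle F,\cT_{\alpha,\alpha}F\rangle=n^{-1}\|\R(\alpha)^{1/2}\Sig_F\R(\alpha)^{1/2}\|_F^2$, and by duality
\begin{equation}\label{eq:dual}
\rho_n(\alpha)=\frac1n\sup_{\|\A\|_F\le1}\E\big(\x^{\T}\R(\alpha)^{1/2}\A\R(\alpha)^{1/2}\x\big)^2 .
\end{equation}

We make the following assumptions, in which $\delta\in(0,1)$ is fixed:
\begin{itemize}
\item[(i)] the variables $(\vv^{\T}\x)^4/(\vv^{\T}\Sig\vv)^2$, over all $n$ and all $\vv$ with $\vv^{\T}\Sig\vv>0$, are uniformly integrable; we let $\kappa$ be an upper bound for their expectations;
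\item[(ii)] $\alpha_j-\alpha_{j+1}\ge\delta\alpha_1$ for $1\le j\le m$, where $\alpha_{m+1}:=\beta_1$;
\item[(iii)] $\rho_n(\alpha_m)\le1-\delta$ for all large $n$.
\end{itemize}
Assumption (i) holds if the $L^{4+\varepsilon}$ and $L^2$ norms of projections are uniformly equivalent, as they are for all log-concave laws. The assumptions are scale invariant, so the spikes may diverge. The bulk may contain further spikes.

The function of \citet{BY12}, at finite $n$, is $\psi(\alpha)=\alpha+\alpha n^{-1}\sum_l\beta_l/(\alpha-\beta_l)$. They call $\alpha$ a distant spike if $\psi'(\alpha)>0$. We set
\[
\rho_n^0(\alpha)=1-\psi'(\alpha)=\frac1n\sum_l\frac{\beta_l^2}{(\alpha-\beta_l)^2}.
\]
The limiting covariances will be
\begin{equation}\label{eq:sigma}
\sigma_{ij}=\cov(Z_i^2,Z_j^2)+2\sum_{r\ge1}\big\langle Z_iZ_j,\ \cT_{\alpha_i,\alpha_j}^{\,r}(Z_iZ_j)\big\rangle,\qquad c_j=\cov(Z_j^2,|\x|^2).
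\end{equation}
Under (i)--(iii) the series converges geometrically, by Lemma \ref{lem:basic}(c). The first term of $\sigma_{ij}$ is the classical covariance for fixed $p$, and the series is the contribution of the bulk.

\begin{proposition}\label{prop:rho}
Suppose that (i) and (ii) hold, and let $1\le j\le m$.
\begin{itemize}
\item[(a)] We have $\rho_n^0(\alpha_j)\le\rho_n(\alpha_j)\le\frac{\kappa}{3}\rho_n^0(\alpha_j)+\frac{2\kappa}{3\delta^2n}$.
\item[(b)] Let $\x=\tau^{1/2}\x^\circ$, where $\tau\ge0$ is independent of $\x^\circ$ and has a fixed law with $\E\tau=1$ and $\E\tau^2=K$. Suppose that $\rho_n^0(\alpha_m)$ is bounded and that
\[
\sup_{\|\A\|_F\le1}\var(\x^{\circ\T}\A\x^\circ)=o(n\alpha_1^2).
\]
Then $\rho_n(\alpha_j)=K\rho_n^0(\alpha_j)+o(1)$. If (iii) also holds, then
\begin{equation}\label{eq:ell}
\frac{\sigma_{jj}}{\alpha_j^2}=\frac{\var(Z_j^2)}{\alpha_j^2}+\frac{2K^2\rho_n^0(\alpha_j)}{1-K\rho_n^0(\alpha_j)}+o(1).
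\end{equation}
\end{itemize}
\end{proposition}

For example, let $\x^\circ=\Sig^{1/2}\bm Y$, where $\bm Y$ has standardized i.i.d.\ entries whose fixed law has fourth moment $\nu_4<\infty$. The supremum in (b) is then $O(\alpha_1^2)$. Assumption (i) follows by splitting each entry into a bounded centered part and a centered part of small $L^4$ norm. Taking $\tau=1$ gives the independent component model. The multivariate $t$ law with $\nu>4$ degrees of freedom has $K=(\nu-2)/(\nu-4)$.

\section{Main results}\label{sec:main}

Let $\cyc(x_1,\ldots,x_\ell)=(x_1^{\T}x_2)(x_2^{\T}x_3)\cdots(x_\ell^{\T}x_1)$, and define
\[
M_\ell=\frac{1}{(n)_\ell}\sum{}'\cyc(\x_{i_1},\ldots,\x_{i_\ell}),\qquad
M_\ell^*=\frac{1}{(n)_{\ell+1}}\sum{}'|\x_{i_0}|^2\cyc(\x_{i_1},\ldots,\x_{i_\ell}).
\]
For a polynomial $f(z)=\sum_{\ell\ge2}a_\ell z^\ell$, put $\cM(f)=\sum a_\ell M_\ell$ and $\cM^*(f)=\sum a_\ell M_\ell^*$. For nonrandom $f$, these are unbiased for $\tr f(\Sig)$ and $\tr(\Sig)\tr f(\Sig)$.

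Choose integers $k=k_n$ and $d=d_n$ such that, for large $n$,
\begin{equation}\label{eq:k}
20\delta^{-2}\log n\le k\le(\log n)^{3/2},\qquad d=\lceil\sqrt k\,\rceil .
\end{equation}
The choice $k=\lceil\log n\log\log n\rceil$ works for every $\delta$. For $j=1,2,\ldots$, define successively
\begin{equation}\label{eq:est}
f_j(z)=z^k\prod_{i<j}(z-\hat\alpha_i)^d,\qquad \hat\alpha_j=\frac{\cM(zf_j)}{\cM(f_j)},
\end{equation}
and
\begin{equation}\label{eq:varest}
\hat\sigma_{jj}=-n\frac{\cM\big((z-\hat\alpha_j)^2f_j\big)}{\cM(f_j)},\qquad
\hat c_j=-n\frac{\cM^*\big((z-\hat\alpha_j)f_j\big)}{\cM(f_j)} .
\end{equation}
A ratio with denominator zero is set to zero. For the largest spike, these formulas read
\[
\hat\alpha_1=\frac{M_{k+1}}{M_k},\qquad \hat\sigma_{11}=n\,\frac{M_{k+1}^2-M_kM_{k+2}}{M_k^2}.
\]

To normalize the trace, let $b_n>0$ be any sequence for which the squares of
\[
\omega(\x)=\frac{|\x|^2-\tr(\Sig)}{b_n}
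\]
are uniformly integrable. The choice $b_n=\tr(\Sig)$ is always allowed. Indeed, by Jensen's inequality, $|\x|^4/(\tr\Sig)^2$ is bounded by a convex combination of the variables in (i).

\begin{theorem}\label{thm:clt}
Under Assumptions (i) to (iii) and \eqref{eq:k}, the vector
\[
\sqrt n\left(\frac{\hat\alpha_1}{\alpha_1}-1,\ \ldots,\ \frac{\hat\alpha_m}{\alpha_m}-1,\ \frac{\tr(\Sn)-\tr(\Sig)}{b_n}\right)^{\T}
\]
is asymptotically normal with mean zero and covariance matrix $\mathbf\Gamma_n$, where for $i,j\le m$
\[
[\mathbf\Gamma_n]_{ij}=\frac{\sigma_{ij}}{\alpha_i\alpha_j},\qquad
[\mathbf\Gamma_n]_{j,m+1}=\frac{c_j}{\alpha_jb_n},\qquad
[\mathbf\Gamma_n]_{m+1,m+1}=\frac{\var(|\x|^2)}{b_n^2}.
\]
That is, $\mathbf\Gamma_n$ is bounded, and the vector converges in law to $\mathcal N(0,\mathbf\Gamma)$ along every subsequence on which $\mathbf\Gamma_n\to\mathbf\Gamma$.
\end{theorem}

\begin{theorem}\label{thm:var}
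Under the same assumptions, for $1\le j\le m$, both $(\hat\sigma_{jj}-\sigma_{jj})/\alpha_j^2$ and $(\hat c_j-c_j)/(\alpha_jb_n)$ tend to zero in probability.
\end{theorem}

The negative signs in \eqref{eq:varest} have a simple explanation. Up to negligible errors, $\hat\sigma_{jj}/n$ is the square of an unbiased estimator of $\alpha_j$ minus an unbiased estimator of $\alpha_j^2$.

\begin{remark}
In the independent component model, \eqref{eq:ell} becomes
\[
\frac{\sigma_{jj}}{\alpha_j^2}=\frac{2}{\psi'(\alpha_j)}+(\nu_4-3)\sum_{t=1}^p[\bm u_j]_t^4+o(1).
\]
For a diagonal spiked block, this is the variance that Theorem 3.1 of \citet{LHY20} and the delta method give for $\psi^{-1}(\lambda_j)$, an estimator that uses both the model and the true bulk. In their setting one may take $b_n=\sqrt p$, and $c_j=O(1)$. So $\hat\alpha_j$, like $\lambda_j$, is asymptotically independent of the trace. In general, Theorem \ref{thm:clt} shows that this independence holds exactly when $c_j/(\alpha_jb_n)\to0$. The bulk changes the variance of the spike estimator, but its covariance with the trace has the same form as for fixed $p$.
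\end{remark}

The next result shows that the condition on \eqref{eq:simple} cannot be weakened.

\begin{theorem}\label{thm:lower}
Fix $\kappa\ge3$. For each $n$, let $\alpha>0$ and let $\V$ be a positive semidefinite matrix whose eigenvalues $\beta_l$ satisfy
\[
\max_l\beta_l\le(1-\delta)\alpha,\qquad \varrho_n:=\frac{\kappa}{3n}\sum_l\frac{\beta_l^2}{(\alpha-\beta_l)^2}\ge1+\delta .
\]
There are a centered law $P_0$ and a finite family of centered laws $P_{\vv}$, all satisfying (i) with this $\kappa$, such that:
\begin{itemize}
\item[(a)] $P_0$ has covariance $\V$, and the covariance of each $P_{\vv}$ is $\V$ plus a positive semidefinite matrix of rank one, with largest eigenvalue $\alpha$;
\item[(b)] the average of the laws $P_{\vv}^{\otimes n}$ is contiguous to $P_0^{\otimes n}$.
\end{itemize}
In particular, no estimator of $\|\Sig\|$ has relative error tending to zero in probability uniformly over these laws.
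\end{theorem}

\begin{remark}
Take $\kappa=3$, $p=n$ and $\V=\mathrm{diag}(\alpha',1,\ldots,1)$, with $\alpha'<\alpha<2$ both close to $2$. All the laws above satisfy (i) and (ii) with $m=1$ and some $\delta$. By Proposition \ref{prop:rho}(a) and interlacing, they have $\rho_n(\alpha_1)\le(\alpha'-1)^{-2}+o(1)$. Thus the bound in (iii) cannot be replaced by any constant larger than one, even for consistency. This is a worst-case statement. For a particular law, additional structure may permit a lower threshold or a smaller variance.
\end{remark}

Finally, it is necessary to use more than the spectrum of $\Sn$.

\begin{proposition}\label{prop:spectrum}
There are two sequences of laws satisfying (i) to (iii), with $p=n$ and $m=1$, such that no function of $(\lambda_1,\ldots,\lambda_p)$ is consistent for $\alpha_1$ under both.
\end{proposition}

\section{Application}\label{sec:app}

The population version of the ratio of \citet{JG72} and its estimator are
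\[
\theta_j=\frac{\alpha_j}{p^{-1}\tr(\Sig)},\qquad \hat\theta_j=\frac{\hat\alpha_j}{p^{-1}\tr(\Sn)} .
\]
We test whether the $j$-th signal reaches a prescribed strength $c$:
\begin{equation}\label{eq:H0}
H_0:\ \theta_j\ge c\qquad\text{against}\qquad H_1:\ \theta_j<c .
\end{equation}
\citet{LHY20} treated this problem in a Gaussian factor model with white noise, with the noise variance in the denominator. Replacing $p^{-1}\tr(\Sig)$ by the mean of the bulk eigenvalues changes $\theta_j$ by a factor $1+o(n^{-1/2})$ when $\tr(\Sig)/\alpha_1\gg\sqrt n$, as is the case there. Define
\begin{align*}
s_j^2&=\frac{\sigma_{jj}}{\alpha_j^2}-\frac{2c_j}{\alpha_j\tr(\Sig)}+\frac{\var(|\x|^2)}{(\tr\Sig)^2},\\
\hat s_j^2&=\frac{\hat\sigma_{jj}}{\hat\alpha_j^2}-\frac{2\hat c_j}{\hat\alpha_j\tr(\Sn)}+\frac{n^{-1}\sum_i|\x_i|^4}{(\tr\Sn)^2}-1 .
\end{align*}

\begin{corollary}\label{cor:test}
Suppose that (i) to (iii) and \eqref{eq:k} hold. If $\liminf\sigma_{jj}/\alpha_j^2>0$, then $\sqrt n(\hat\alpha_j-\alpha_j)/\hat\sigma_{jj}^{1/2}\xrightarrow{d}\mathcal N(0,1)$. If $\liminf s_j^2>0$, then
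\[
\frac{\sqrt n(\hat\theta_j-\theta_j)}{\hat\theta_j\hat s_j}\xrightarrow{d}\mathcal N(0,1).
\]
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:clt} and \ref{thm:var} with $b_n=\tr(\Sig)$, the delta method, and the weak law of large numbers for the uniformly integrable variables $|\x_i|^4/(\tr\Sig)^2$. The variance estimators are positive with probability tending to one.
\end{proof}

Let $z_\gamma$ be the lower $\gamma$-quantile of $\mathcal N(0,1)$, and
\[
\text{reject }H_0\text{ in \eqref{eq:H0} if }\quad \hat\theta_j<c+z_\gamma\hat\theta_j\hat s_j/\sqrt n .
\]
Along sequences satisfying the assumptions of the corollary, this test has asymptotic level $\gamma$, attained at $\theta_j=c$. Its power tends to one if $\sqrt n(c/\theta_j-1)\to\infty$.

Direct evaluation of $M_\ell$ takes about $n^\ell$ operations. Following \citet{HS17}, this can be avoided by the color coding method of \citet{AYZ95}.

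\begin{proposition}\label{prop:comp}
Let $k=\lceil20\delta^{-2}\log n\rceil$ and $b_n=\tr(\Sig)$. There are randomized versions of \eqref{eq:est} and \eqref{eq:varest} that satisfy Theorems \ref{thm:clt} and \ref{thm:var} and are computed from the Gram matrix in $n^{C}$ arithmetic operations, where $C$ depends only on $\delta$, $m$ and $\kappa$.
\end{proposition}

The exponent $C$ given by the proof is large, and all our statements are asymptotic. We make no claim about speed or accuracy at moderate sample sizes.

\section{Proofs}\label{sec:proofs}

By scale equivariance we take $\alpha_1=1$, except in Section \ref{sec:lowerproof}. The letter $C$ denotes constants that depend only on $\delta$, $m$, $\kappa$ and $\sup_n\|\omega\|_2$, and $n$ is large.

\subsection{Proof of Proposition \ref{prop:rho}}

Write $\R=\R(\alpha_j)$, $\cT=\cT_{\alpha_j,\alpha_j}$ and $\rho^0=\rho_n^0(\alpha_j)$. The lower bound in (a) is the identity $\langle1,\cT1\rangle=\rho^0$.

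In \eqref{eq:dual} we may take $\A$ positive semidefinite. Put $\B=\R^{1/2}\A\R^{1/2}$, and let $\vv\sim\mathcal N(0,\B)$ be independent of $\x$. Then
\[
3\E(\x^{\T}\B\x)^2=\E(\vv^{\T}\x)^4\le\kappa\,\E(\vv^{\T}\Sig\vv)^2=\kappa(\tr\B\Sig)^2+2\kappa\tr\big((\B\Sig)^2\big).
\]
The matrix $\R^{1/2}\Sig\R^{1/2}$ has squared Frobenius norm $n\rho^0$ and operator norm at most $1/\delta$. So the right side is at most $\kappa n\rho^0+2\kappa/\delta^2$, which proves (a).

For (b), we may let $\cT$ act on functions of $(\tau,\x^\circ)$. Its kernel depends only on $\x$, so this changes neither its norm nor \eqref{eq:sigma}. We have
\[
\Sig_F=\E(F\tau)\,\Sig+\E\big[F\tau(\x^\circ\x^{\circ\T}-\Sig)\big].
\]
By duality, independence and the Cauchy-Schwarz inequality, the last term has Frobenius norm $o(\sqrt n)\|F\|_2$. Also $\|\Sig\|_F=O(\sqrt n)$ and $\|\R\|\le1/\delta$. Hence \eqref{eq:form} shows that $\cT$ is within $o(1)$, in operator norm, of $F\mapsto\rho^0\E(F\tau)\tau$. Both claims follow, because $\|\tau\|_2^2=K$ and $\E(Z_j^2\tau)=K\alpha_j$. \qed

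\subsection{Proof of Theorems \ref{thm:clt} and \ref{thm:var}}

The proof has four steps:
\begin{description}
\item[Step 1.] bounding the second moments of centered cycles;
\item[Step 2.] expanding the estimators in degenerate $U$-statistics;
\item[Step 3.] proving a limit theorem for such statistics of fixed order;
\item[Step 4.] checking its conditions and summing over the orders.
\end{description}

For a kernel $g\in L^2(P^r)$, put $\cU(g)=(n)_r^{-1}\sum'g(\x_{i_1},\ldots,\x_{i_r})$. Let $\E_t$ integrate the $t$-th variable, and call $g$ degenerate if $\E_tg=0$ for every $t$. The operator $\Pi=\prod_t(1-\E_t)$ is the orthogonal projection onto degenerate kernels. It commutes with symmetrization, denoted by $\sym$. For degenerate $g$,
\begin{equation}\label{eq:iso}
\|\cU(g)\|_2^2=\frac{r!}{(n)_r}\|\sym g\|_2^2=\frac1{(n)_r}\sum_{\pi}\langle g,g\circ\pi\rangle ,
\end{equation}
where $\pi$ runs over the permutations of the $r$ variables. Since $\sym(\omega\otimes g)=\sym(\omega\otimes\sym g)$, it follows that
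\begin{equation}\label{eq:omega}
\|\cU(\omega\otimes g)\|_2^2\le\frac{r+1}{n-r}\|\omega\|_2^2\,\|\cU(g)\|_2^2 .
\end{equation}
We shall also use the generalized H\"older inequality of \citet{Finner92}: if $\phi_1,\ldots,\phi_\nu$ are functions of independent variables, and each variable occurs in at most $t$ of them, then
\begin{equation}\label{eq:finner}
\E\prod_i|\phi_i|\le\prod_i\|\phi_i\|_t .
\end{equation}

\medskip\noindent\textsc{Step 1: Second moments of centered cycles.}

By Proposition \ref{prop:rho}(a) and (iii), $\tr(\V^2)\le n\rho_n^0(\alpha_m)\le n$, so $\tr(\Sig^2)\le Cn$. Put
\[
a=\alpha_m-\delta^2/4,\qquad q=1-\delta/2,\qquad N(x)=(x^{\T}\Sig x/n)^{1/2}.
\]
For $|z|\ge a$ we have $\|\R(z)\|\le C$. An \emph{edge kernel} is a function $h(x,y)=n^{-1/2}x^{\T}\B y$, where $\B$ is a possibly complex function of $\Sig$ with $\|\B\|\le C$. Edge kernels are symmetric, and they include $h_z$ for $|z|\ge a$.

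\begin{lemma}\label{lem:basic}
Let $h$ be an edge kernel, and let $\x'$ be an independent copy of $\x$.
\begin{itemize}
\item[(a)] $\|N\|_4\le C$ and $\|h(\cdot,y)\|_4\le CN(y)$.
\item[(b)] $|\E[F(\x)h(\x,\x')G(\x')]|\le Cn^{-1/2}\|F\|_{4/3}\|G\|_{4/3}$.
\item[(c)] $\|\cT_{z,z'}\|\le q$ whenever $|z|,|z'|\ge a$.
\end{itemize}
\end{lemma}

\begin{proof}
By (i) and Minkowski's inequality, $\|\vv^{\T}\x\|_4^2\le\kappa^{1/2}\bar\vv^{\T}\Sig\vv$ for complex $\vv$, and $\|\x^{\T}\Sig\x\|_2\le\kappa^{1/2}\tr(\Sig^2)$. This gives (a).

By H\"older's inequality, $|\E[F(\x)\x]|=\sup_{|\vv|=1}|\E[F(\x)\vv^{\T}\x]|\le\kappa^{1/4}\|F\|_{4/3}$. The expectation in (b) equals $n^{-1/2}\E[F(\x)\x]^{\T}\B\,\E[G(\x)\x]$, which gives (b).

For (c), write $\R(z)=\R(\alpha_m)^{1/2}\mathbf\Omega_z\R(\alpha_m)^{1/2}$ with $\mathbf\Omega_z=(\alpha_m\I-\V)(z\I-\V)^{-1}$. We have
\[
\|\mathbf\Omega_z\|\le\frac{\alpha_m-\beta_1}{a-\beta_1}\le\frac1{1-\delta/4},\qquad
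\|\R(\alpha_m)^{1/2}\Sig_F\R(\alpha_m)^{1/2}\|_F^2\le n\rho_n(\alpha_m)\|F\|_2^2 .
\]
So \eqref{eq:form} yields $\|\cT_{z,z'}\|\le(1-\delta)/(1-\delta/4)^2\le q$.
\end{proof}

Call a function of one variable \emph{admissible} if its $L^4$ norm is at most $C$. Call a function $\phi$ of two variables admissible if $\|\phi(\cdot,y)\|_4\le CN(y)$ and $\|\phi(x,\cdot)\|_4\le CN(x)$; then $\|\phi\|_4\le C$ as well. The functions $Z_j$ and $N$ and all edge kernels are admissible. In a product of admissible factors, a factor is \emph{single} if it is an edge kernel and no other factor involves both of its variables.

\begin{lemma}\label{lem:graph}
Consider a product of $\nu$ admissible factors, evaluated at independent copies of $\x$, in which each variable occurs in at most four factors. If $b$ factors are single, then the expectation of the product has modulus at most $C^\nu n^{-b/64}$.
\end{lemma}

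\begin{proof}
Select a single factor. Its two variables, and the variables sharing a factor with them, are at most eight in number. Discard from further selection the at most $32$ factors that involve these variables, and repeat. This selects at least $b/32$ single factors. Their pairs of variables are disjoint, and no factor involves two different pairs.

Condition on the variables outside these pairs. The integral then factorizes over the pairs. Each pair contributes an expression as in Lemma \ref{lem:basic}(b), in which $F$ and $G$ are products of at most three admissible factors. By H\"older's inequality, $\|F\|_{4/3}$ is at most $C$ times the product of the values $N(y)$, one for each two-variable factor of $F$, where $y$ is the conditioned variable of that factor. The same holds for $G$.

Each pair therefore yields $Cn^{-1/2}$. What remains is a product of absolute values of admissible factors in which each variable still occurs at most four times. Apply \eqref{eq:finner} with $t=4$.
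\end{proof}

Put $\Del(x)=xx^{\T}-\Sig$ and $L=k+md+2$.

\begin{lemma}\label{lem:cycle}
Let $|z|\ge a$ and $1\le r\le L$. Let each of $\B_1,\ldots,\B_r$ be either $\R(z)$ or one of the projections $\Pj_j$, and let $s$ be the number of projections among them. If $(r,s)\ne(1,0)$, then
\[
\Big\|\cU\Big(\tr\big(\Del(x_1)\B_1\cdots\Del(x_r)\B_r\big)\Big)\Big\|_2^2\le Crq^r\Big(\frac{Cr}{n}\Big)^s .
\]
\end{lemma}

\begin{proof}
By multilinearity, the kernel equals $n^{(r-s)/2}\Pi g$, where
\[
g=n^{-(r-s)/2}\prod_{t=1}^rx_t^{\T}\B_tx_{t+1},\qquad x_{r+1}=x_1 .
\]
Since $\|\sym\Pi g\|_2\le\|\sym g\|_2$ and $(n)_r\ge n^r/2$, it suffices by \eqref{eq:iso} to prove
\begin{equation}\label{eq:sumpi}
\sum_\pi|\langle g,g\circ\pi\rangle|\le Crq^r(Cr)^s .
\end{equation}
For $(r,s)=(2,0)$ this follows from $\|h_z\|_4\le C$. In all other cases, let $H$ be the graph on $\{1,\ldots,r\}$ with an edge $\{t,t+1\}$ whenever $\B_t=\R(z)$. It is a simple cycle if $s=0$. If $s\ge1$, it is a disjoint union of $s$ paths, where a single vertex counts as a path. The function $g$ has one factor $h_z$ for each edge, and one factor of the form $Z_j$ for each of the two ends of each path. Thus every variable occurs in four factors of $g\cdot\overline{g\circ\pi}$.

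\emph{Counting permutations.} Let $b=b(\pi)$ be the number of edges of $H$ whose images under $\pi$ are not edges of $H$. There are $2r$ permutations with $b=s=0$. For each of them, by Lemma \ref{lem:basic}(a) and (c),
\[
\langle g,g\circ\pi\rangle=\tr(\cT_{z,\bar z}^{\,r})\le q^{r-2}\|h_z\|_4^4\le Cq^r .
\]
Now let $b+s\ge1$. Deleting those $b$ edges from $H$ leaves $b+s$ paths. The permutation $\pi$ maps each of them onto a path in $H$, and is determined on it by the image of its first vertex and a direction. Hence
\begin{equation}\label{eq:count}
\#\{\pi:b(\pi)=b\}\le r^b(2r)^{b+s}.
\end{equation}

\emph{Integrating the common edges.} The edges common to $H$ and $\pi H$ form $b+s$ disjoint paths, which we call segments. They cover all vertices and have $r-s-b$ edges in total. Each common edge carries the factor $|h_z|^2$, and an interior vertex of a segment occurs in no other factor.

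Integrating the interior vertices of a segment with $t\ge1$ edges gives the kernel $K_t$ of $\cT_{z,\bar z}^{\,t}$, evaluated at the two ends. For $t\ge2$, Lemma \ref{lem:basic} gives
\[
0\le K_t(x,y)=\big\langle|h_z(x,\cdot)|^2,\ \cT_{z,\bar z}^{\,t-2}|h_z(\cdot,y)|^2\big\rangle\le Cq^{t-2}N(x)^2N(y)^2 .
\]
Also $K_1=|h_z|^2$. So for every $t\ge1$, $K_t$ is $q^t$ times the square of an admissible function, with constants that do not depend on $t$.

\emph{Using the other edges.} We are left with $q^{r-s-b}$ times a product of at most $8(b+s)$ admissible factors, in which each variable occurs four times. This product contains the $2b$ edge kernels that belong to just one of $H$ and $\pi H$.

These factors are single. Two of them cannot join the same pair of vertices, since that edge would be common. Suppose one of them joined the two ends of a segment. It would then close a cycle in $H$ or in $\pi H$. This forces $s=0$ and forces the segment to contain every vertex. The closing edge would then belong to both graphs, a contradiction.

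Lemma \ref{lem:graph} and $q\ge1/2$ now give $|\langle g,g\circ\pi\rangle|\le C^{b+s}q^rn^{-b/32}$. By \eqref{eq:count}, the sum over these permutations is at most
\[
q^r(Cr)^s\sum_{b\ge0}(Cr^2n^{-1/32})^b\le2q^r(Cr)^s,
\]
because $r\le C(\log n)^{3/2}$. This proves \eqref{eq:sumpi}.
\end{proof}

\medskip\noindent\textsc{Step 2: Expansion of the estimators.}

Write $\cyc(x_1,\ldots,x_\ell)=\tr\prod_{t=1}^\ell(\Sig+\Del(x_t))$ and expand the product. The value of $\cU$ does not change when variables are permuted or unused variables are dropped. So the terms with $r\ge1$ factors $\Del$ contribute to $M_\ell$ the amount
\[
\sum_{e_1+\cdots+e_r=\ell-r}(e_r+1)\,\cU\Big(\tr\big(\Del(x_1)\Sig^{e_1}\cdots\Del(x_r)\Sig^{e_r}\big)\Big).
\]
By cyclic symmetry, $e_r+1$ may be replaced by its average $\ell/r$. Cauchy's formula then gives, for every polynomial $f$ of degree at most $L$ with $f(0)=f'(0)=0$,
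\begin{equation}\label{eq:contour}
\cM(f)=\tr f(\Sig)+\frac1{2\pi i}\oint f'(z)W(z)\,dz,
\end{equation}
where the contour encloses the spectrum of $\Sig$, and
\[
W(z)=\sum_{r=1}^L\frac1r\,\cU\Big(\tr\prod_{t=1}^r\Del(x_t)(z\I-\Sig)^{-1}\Big)-\frac1z\,\cU\big(\tr(\Del(x_1)\Q)\big).
\]
The subtracted term has no effect on the integral, because $f'(0)=0$. The identity \eqref{eq:contour} is algebraic, so it also holds for random $f$.

Substitute $(z\I-\Sig)^{-1}=\R(z)+\sum_j\Pj_j/(z-\alpha_j)$, and write $W=\sum_{s\ge0}W_s$, where $W_s$ collects the terms with $s$ projections $\Pj_j$. The subtracted term is put into $W_0$. In $\{|z|>\beta_1\}$, the function $W_0$ is holomorphic, and $W_s$ has poles of order at most $s$ at the spikes and no other singularities.

The part of $W_0$ with $r=1$ involves $\R(z)-\Q/z=\V\R(z)/z$, whose quadratic form is bounded by $CnN(x)^2$ for $|z|\ge a$. For each $r$, there are at most $(mr)^s$ terms in $W_s$. With $D(z)=\min_j|z-\alpha_j|$, Lemmas \ref{lem:basic}(a) and \ref{lem:cycle} therefore give, for $|z|\ge a$,
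\begin{equation}\label{eq:W}
\|W_0(z)\|_2\le C\sqrt n,\qquad \|W_s(z)\|_2\le C\Big(\frac{CL^{3/2}}{D(z)\sqrt n}\Big)^s\quad(s\ge1).
\end{equation}

Define the degenerate path kernels
\[
g_{j,r}(x_1,\ldots,x_r)=\bm u_j^{\T}\Del(x_1)\R(\alpha_j)\Del(x_2)\cdots\R(\alpha_j)\Del(x_r)\bm u_j,
\]
and, with $r,r'\ge1$, the statistics
\[
\eta_j=\sum_{r\le L}\cU(g_{j,r}),\qquad
\eta_j^{(2)}=\sum_{r+r'\le L}\cU(g_{j,r}\otimes g_{j,r'}),\qquad
\eta_j^{\omega}=\sum_{r\le L}\cU(\omega\otimes g_{j,r}).
\]
Lemma \ref{lem:cycle} with $s=1,2$, and \eqref{eq:omega}, give
\begin{equation}\label{eq:tails}
\begin{gathered}
n\|\cU(g_{j,r})\|_2^2\le Cr^2q^r,\qquad n^2\|\cU(\omega\otimes g_{j,r})\|_2^2\le Cr^3q^r,\\
n^2\|\cU(g_{j,r}\otimes g_{j,r'})\|_2^2\le C(r+r')^3q^{r+r'}.
\end{gathered}
\end{equation}
In particular, $\eta_j=O_{\PP}(n^{-1/2})$, and $\eta_j^{(2)}$ and $\eta_j^\omega$ are $O_{\PP}(n^{-1})$.

\begin{lemma}\label{lem:exp}
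For $1\le j\le m$,
\begin{gather*}
\hat\alpha_j-\alpha_j=\eta_j+o_{\PP}(n^{-1/2}),\\
\hat\sigma_{jj}=n\big(\eta_j^2-\eta_j^{(2)}\big)+o_{\PP}(1),\qquad
\hat c_j/b_n=n\big(\eta_j\cU(\omega)-\eta_j^\omega\big)+o_{\PP}(1).
\end{gather*}
\end{lemma}

\begin{proof}
We use induction on $j$, and work on the event that $|\hat\alpha_i-\alpha_i|\le n^{-1/4}$ for all $i<j$. Its probability tends to one. Put
\[
\varphi=f_j/f_j(\alpha_j),\qquad \varphi_e(z)=(z-\alpha_j)^e\varphi(z),\quad e=0,1,2 .
\]
Apply \eqref{eq:contour} to $\varphi_e$. As contour take the circle $|z|=a$, the circles $|z-\alpha_i|=n^{-1/4}$ for $i\ne j$, and the circle $|z-\alpha_j|=1/k$. On each circle we bound $\varphi_e'$ deterministically. The integral of $|W|$, or of a sum of the $|W_s|$, is then bounded by \eqref{eq:W}, Fubini's theorem and Markov's inequality.

In the disc $|z|\le a$ and in the discs around $\alpha_i$ with $i>j$, we have $|z|/\alpha_j\le1-\delta^2/4$. There, by \eqref{eq:k},
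\[
|z|^{-2}|\varphi_e(z)|+|\varphi_e'(z)|\le kC^d(1-\delta^2/4)^k\le n^{-4}.
\]
In the discs around $\alpha_i$ with $i<j$, the same quantity is at most $C^k(2n^{-1/4})^{d-1}\le n^{-4}$, since $d\log n\ge k(\log n)^{1/4}$. So these circles contribute $O_{\PP}(n^{-3})$. Using $\tr(\Sig^2)\le Cn$, we also get $\tr\varphi_e(\Sig)=\bm1(e=0)+O(n^{-3})$.

On the circle around $\alpha_j$ we have $|\varphi_e'|\le Ck$ and $D(z)=1/k$. By \eqref{eq:W}, the terms with $s>e$ contribute $O_{\PP}((\log n)^Cn^{-(e+1)/2})$. The term $W_0$ contributes nothing. For $e=1,2$, the function $\varphi_e'$ equals $e(z-\alpha_j)^{e-1}$ plus higher powers of $z-\alpha_j$. So the terms with $s<e$ contribute nothing, and $W_e$ contributes $e$ times its coefficient of $(z-\alpha_j)^{-e}$. That coefficient comes from the terms in which every projection is $\Pj_j$.

For $e=1$ and length $r$, the projection has $r$ possible positions, and the total contribution is $\eta_j$. For $e=2$ and length $r$, there are $r-t$ pairs of positions whose difference is $t$, and each gives $\cU(g_{j,t}\otimes g_{j,r-t})$. This statistic is unchanged under $t\mapsto r-t$, so the weight $r-t$ may be replaced by $r/2$. The total contribution is $\eta_j^{(2)}$. We have shown that
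\begin{equation}\label{eq:three}
\cM(\varphi_0)=1+o_{\PP}(1),\quad \cM(\varphi_1)=\eta_j+o_{\PP}(n^{-1/2}),\quad \cM(\varphi_2)=\eta_j^{(2)}+o_{\PP}(n^{-1}).
\end{equation}
The first two claims follow, since
\[
\hat\alpha_j-\alpha_j=\frac{\cM(\varphi_1)}{\cM(\varphi_0)},\qquad
\frac{\hat\sigma_{jj}}{n}=(\hat\alpha_j-\alpha_j)^2-\frac{\cM(\varphi_2)}{\cM(\varphi_0)} .
\]
The first claim also continues the induction.

For the last claim, put $\cM^\omega=(\cM^*-\tr(\Sig)\cM)/b_n$, so that $\cM^\omega(z^\ell)=\cU(\omega\otimes\cyc)$. Formula \eqref{eq:contour} holds for $\cM^\omega$ if $\tr f(\Sig)$ is multiplied by $\cU(\omega)$ and each $\cU(g)$ in $W$ is replaced by $\cU(\omega\otimes g)$. By \eqref{eq:omega}, the bounds \eqref{eq:W} are then multiplied by $C(L/n)^{1/2}$. The same contour argument gives
\begin{equation}\label{eq:two}
\cM^\omega(\varphi_0)=\cU(\omega)+o_{\PP}(n^{-1/2}),\qquad \cM^\omega(\varphi_1)=\eta_j^\omega+o_{\PP}(n^{-1}).
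\end{equation}
By the definition of $\hat\alpha_j$, $\cM((z-\hat\alpha_j)\varphi)=0$. Hence
\[
\frac{\hat c_j}{b_n}=n\,\frac{(\hat\alpha_j-\alpha_j)\cM^\omega(\varphi_0)-\cM^\omega(\varphi_1)}{\cM(\varphi_0)},
\]
and the last claim follows.
\end{proof}

\medskip\noindent\textsc{Step 3: A limit theorem for fixed orders.}

For a real kernel $g$ of order $r$, put $J(g)=n^{-r/2}\sum'g(\x_{i_1},\ldots,\x_{i_r})$. For $r\ge2$, let $\|g\|_*$ be the supremum of $\E[FGg]$ over all partitions of the variables into two nonempty sets, all functions $F$ of the first set, and all functions $G$ of the second, with $\|F\|_2,\|G\|_2\le1$. Clearly $\|g\|_*\le\|g\|_2$.

The next lemma is a variant of the central limit theorem of \citet{deJong90}. We give a proof because we need its second assertion and have no moments of $g$ beyond the second.

\begin{lemma}\label{lem:clt}
Consider finitely many sequences of real degenerate kernels $g_i$ of fixed orders $r_i\ge1$. Suppose that the $g_i^2$ are uniformly integrable, and that $\|g_i\|_*\to0$ whenever $r_i\ge2$. Put $\gamma_{ii'}=\bm1(r_i=r_{i'})\sum_\pi\langle g_i,g_{i'}\circ\pi\rangle$. Then the $J(g_i)$ are jointly asymptotically normal with mean zero and covariances $\gamma_{ii'}$, and
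\[
J(g_i)J(g_{i'})-J(g_i\otimes g_{i'})-\gamma_{ii'}\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Replace $g_i$ by $\Pi(g_i\bm1(|g_i|\le\log n))$. By uniform integrability, this changes $g_i$ by $o(1)$ in $L^2$. By \eqref{eq:iso}, it affects neither the hypothesis on $\|\cdot\|_*$ nor the conclusions. So we may assume $g_i=O(\log n)$ uniformly.

Expand a fixed mixed moment of the $J(g_i)$, and let $R$ be the total number of arguments. Group the terms by the partition of the arguments into blocks with equal sample index. Two arguments of the same kernel are never in one block. A partition with a singleton block contributes zero, by degeneracy. Any other partition with a block of size at least three has at most $(R-1)/2$ blocks, and contributes $n^{-1/2}$ times a power of $\log n$ at most.

Each remaining partition is a pairing. It contributes $1+o(1)$ times the integral of the product of the kernels, with paired arguments identified. Suppose that two kernels $g$ and $g'$ in this product share some, but not all, of the variables of $g$. Integrating the shared variables produces a function with $L^2$ norm at most $\|g\|_*\|g'\|_2=o(1)$. The whole integral is then $o(1)$, by \eqref{eq:finner} with $t=2$.

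So only the pairings that match the kernels completely, two by two, survive. Their sum is Wick's formula with covariances $\gamma_{ii'}$. The method of moments gives the first assertion.

The difference $\xi=J(g_i)J(g_{i'})-J(g_i\otimes g_{i'})$ is the part of the double sum in which the two index tuples intersect. Apply the same expansion to $\E\xi$ and $\E\xi^2$. In each copy of $\xi$ the two kernels share a variable, so a surviving pairing matches them completely with each other. Thus $\E\xi=\gamma_{ii'}+o(1)$ and $\E\xi^2=\gamma_{ii'}^2+o(1)$.
\end{proof}

\medskip\noindent\textsc{Step 4: The joint limiting distribution.}

We apply Lemma \ref{lem:clt} to $\omega$ and to the kernels $\tilde g_{j,r}=n^{-(r-1)/2}g_{j,r}$ with $r\le r_0$, where $r_0$ is fixed. The squares of $\omega$ and of $\tilde g_{j,1}=Z_j^2-\alpha_j$ are uniformly integrable by assumption. For $r\ge2$ we have $\tilde g_{j,r}=\Pi w_{j,r}$, where, with $h=h_{\alpha_j}$,
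\[
w_{j,r}=Z_j(x_1)h(x_1,x_2)\cdots h(x_{r-1},x_r)Z_j(x_r).
\]

\emph{Uniform integrability.} By Jensen's inequality and $\tr(\Sig^2)\le Cn$, $N^4$ is at most $C$ times a convex combination of the variables in (i). So it is uniformly integrable. Given $\x'$, the variable $h(\x,\x')^4$ is at most $CN(\x')^4$ times one of the variables in (i). So $h^4$ is uniformly integrable too.

Write $w_{j,r}=w'w''$ by assigning its $r+1$ factors alternately to $w'$ and $w''$. The factors of $w'$ are independent, and so are those of $w''$. Hence $w_{j,r}^2\le(w'^4+w''^4)/2$ is uniformly integrable.

\emph{The norm $\|\cdot\|_*$.} Take $F$ and $G$ as in its definition, and let $M>1$. The event $E=\{\max(|F|,|G|)>M\}$ has probability at most $2M^{-2}$. By independence of $F$ and $G$, it contributes at most $\|w_{j,r}\bm1_E\|_2$ to $\E[FGw_{j,r}]$. This is uniformly small for large $M$.

It remains to treat $F$ and $G$ bounded by $M$. Choose $t$ such that $x_t$ and $x_{t+1}$ lie in different sets of the partition. Integrate these two variables by Lemma \ref{lem:basic}(b), and the others by \eqref{eq:finner}, as in the proof of Lemma \ref{lem:graph}. The result is $O(M^2n^{-1/2})$. Thus $\|w_{j,r}\|_*\to0$.

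Taking $F=1$ as a function of $x_t$ shows that $\|\E_tw_{j,r}\|_2\le\|w_{j,r}\|_*$. Hence $\|\tilde g_{j,r}-w_{j,r}\|_2\to0$, and $\tilde g_{j,r}$ satisfies both hypotheses of Lemma \ref{lem:clt}.

\emph{Covariances.} Let $r\ge2$. If $\pi$ is neither the identity nor the reversal, then $w_{i,r}\cdot(w_{j,r}\circ\pi)$ has a single factor, and its expectation is $o(1)$ by Lemma \ref{lem:graph}. Since $w_{j,r}$ is invariant under reversal,
\[
\sum_\pi\langle\tilde g_{i,r},\tilde g_{j,r}\circ\pi\rangle=2\langle w_{i,r},w_{j,r}\rangle+o(1)
=2\big\langle Z_iZ_j,\ \cT_{\alpha_i,\alpha_j}^{\,r-1}(Z_iZ_j)\big\rangle+o(1).
\]
The kernels of order one have covariances $\cov(Z_i^2,Z_j^2)$, $c_j/b_n$ and $\|\omega\|_2^2$.

\emph{Summation.} We have $J(\omega)=\sqrt n\,\cU(\omega)=\sqrt n(\tr\Sn-\tr\Sig)/b_n$. For fixed orders, the statistics
\[
\sqrt n\,\cU(g_{j,r}),\qquad n\,\cU(g_{j,r}\otimes g_{j,r'}),\qquad n\,\cU(\omega\otimes g_{j,r})
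\]
equal $J(\tilde g_{j,r})$, $J(\tilde g_{j,r}\otimes\tilde g_{j,r'})$ and $J(\omega\otimes\tilde g_{j,r})$, up to factors $1+o(1)$.

By \eqref{eq:tails}, the terms of $\sqrt n\,\eta_j$, $n\eta_j^{(2)}$ and $n\eta_j^\omega$ that involve an order above $r_0$ have total $L^2$ norm tending to zero as $r_0\to\infty$, uniformly in large $n$. The tail of the series in \eqref{eq:sigma} is uniformly small as well, by Lemma \ref{lem:basic}(c) and $\|Z_iZ_j\|_2\le\kappa^{1/2}$. The same bounds show that $\mathbf\Gamma_n$ is bounded.

Let $n\to\infty$ and then $r_0\to\infty$ in Lemma \ref{lem:clt}. We find that $\sqrt n(\eta_1/\alpha_1,\ldots,\eta_m/\alpha_m,\cU(\omega))$ is asymptotically $\mathcal N(0,\mathbf\Gamma_n)$, and that
\[
n\big(\eta_j^2-\eta_j^{(2)}\big)=\sigma_{jj}+o_{\PP}(1),\qquad n\big(\eta_j\cU(\omega)-\eta_j^\omega\big)=c_j/b_n+o_{\PP}(1).
\]
With Lemma \ref{lem:exp}, this proves both theorems. \qed

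\subsection{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:spectrum}}\label{sec:lowerproof}

For Gaussian data with a white bulk, contiguity below the phase transition is due to \citet{OMH13}. We use the second moment method for Gaussian mixtures, as in \citet{Banks18}, with a prior adapted to the bulk.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\V$ diagonal. Put $K=\kappa/3$, $t_l=\beta_l/(\alpha-\beta_l)$ and $a_l=t_l/(n\varrho_n)$. Then
\[
K\sum_la_lt_l=1,\qquad \sum_la_l^2=\frac1{Kn\varrho_n}.
\]
Let $\tau$ equal $K$ with probability $1/K$ and $0$ otherwise. Let $\epsilon$ be a uniform sign and $\bm G\sim\mathcal N(0,\I)$, with $\tau,\epsilon,\bm G$ independent. For each $\vv$ with coordinates $\pm a_l^{1/2}$, let $P_{\vv}$ be the law of
\[
\tau^{1/2}\V^{1/2}\big(\bm G+\epsilon\tau^{1/2}\vv\big).
\]
Define $P_0$ by the same formula with $\vv=0$.

Given $\tau=K$, every projection is the sum of a centered Gaussian variable and an independent multiple of a sign. Such a sum has kurtosis at most $3$ and a bounded standardized eighth moment. Hence (i) holds with the constant $3K=\kappa$. The covariance of $P_{\vv}$ is $\V+K\V^{1/2}\vv\vv^{\T}\V^{1/2}$. The identity $K\sum a_lt_l=1$ says that $\alpha$ is one of its eigenvalues, and by interlacing it is the largest. This proves (a).

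For (b), we may reveal $\tau_1,\ldots,\tau_n$, whose law is the same under all hypotheses, and the vectors $\bm G_i+\epsilon_i\tau_i^{1/2}\vv$. Let $\vv$ and $\vv'$ be independent and uniform on the family, and put $T=\sum_i\tau_i^2$. Given the $\tau_i$, the second moment of the likelihood ratio under $P_0$ is
\[
\E_{\vv,\vv'}\prod_{i=1}^n\cosh(\tau_i\vv^{\T}\vv')\le\E_{\vv,\vv'}\exp\big(T(\vv^{\T}\vv')^2/2\big)\le\Big(1-T\sum_la_l^2\Big)^{-1/2},
\]
provided that $T\sum a_l^2<1$. For the last inequality, write $e^{Ts^2/2}=\E e^{\sqrt Ts\zeta}$ with $\zeta\sim\mathcal N(0,1)$, and use $\E e^{u\vv^{\T}\vv'}=\prod_l\cosh(ua_l)\le e^{u^2\sum a_l^2/2}$.

The event $\{T\le Kn(1+\delta/2)\}$ has probability tending to one, and on it the second moment is bounded. The Cauchy-Schwarz inequality gives contiguity.

An estimator that is consistent under $P_0$ is below $(1-\delta/2)\alpha$ with probability tending to one. By contiguity the same is true under the mixture, which gives the final assertion.
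\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectrum}]
Let $\mathbf D_s=\mathrm{diag}(s,1,\ldots,1)$ have size $n$. Let $\x=\tau^{1/2}\mathbf D_s^{1/2}\bm G$, where $\bm G\sim\mathcal N(0,\I)$ and, independently, $\tau$ equals $s'$ with probability $1/n$ and $1$ otherwise. Consider $(s,s')=(3,4)$ and $(s,s')=(4,3)$. In both cases (i) and (ii) hold, $\alpha_1\to s$, and the kurtosis of every projection tends to $3$. Proposition \ref{prop:rho}(a) gives $\rho_n(\alpha_1)\to(s-1)^{-2}<1$.

With probability tending to $1/e$, exactly one $\tau_i$ differs from $1$. On this event the data matrix is, up to a permutation of columns, $\mathbf D_s^{1/2}\mathbf G\mathbf D_{s'}^{1/2}$, where $\mathbf G$ is a square standard Gaussian matrix. By transposition, its singular values have the same law in the two cases. A function of them cannot converge in probability to both $3$ and $4$.
\end{proof}

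\subsection{Proof of Proposition \ref{prop:comp}}

We first show that, for $2\le\ell\le L$ and every nonrandom set $\mathcal I$ of $\ell$-tuples of distinct indices,
\begin{equation}\label{eq:anyset}
\E\Big(\sum_{\mathcal I}\cyc(\x_{i_1},\ldots,\x_{i_\ell})\Big)^2\le C^\ell n^{2\ell+2}.
\end{equation}
Bound the left side by the sum, over all pairs of tuples, of the absolute expectations of the products. A pair sharing $r$ indices is specified by the positions of these indices (at most $4^\ell$ choices), a permutation $\pi$ matching them, and the values of the indices (at most $n^{2\ell-r}$ choices).

Integrate the unshared variables. For $r\le1$, the expectation is at most $Cn^2$, since $\tr(\Sig^2)\le Cn$ and $\|N\|_4\le C$. For $r\ge2$, we obtain $n^r$ times a product of edge kernels along two cycles of length $r$, with powers of $\Sig$ as matrices. Its absolute expectation, summed over $\pi$, is at most $C^r$. This follows from \eqref{eq:finner} when $r=2$, and from Lemma \ref{lem:graph} and the count of permutations in Lemma \ref{lem:cycle} when $r\ge3$. Summing over $r$ proves \eqref{eq:anyset}.

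Now color the observations independently and uniformly with $\ell+1$ colors. In $M_\ell$ and $M_\ell^*$, keep only the tuples whose colors are distinct, and divide by the probability that a given tuple is kept. This probability is at least $e^{-\ell-1}$. Given the data, the results are unbiased for $M_\ell$ and $M_\ell^*$. They are computed in $C^\ell n^3$ operations by dynamic programming over the endpoints of a path and its set of colors.

By \eqref{eq:anyset}, the first result has second moment at most $C^\ell n^2$. The second is a sum, over the color of $i_0$, of products of two factors. One is the sum of $|\x_i|^2$ over that color, and the other is a cycle sum over the remaining colors. These factors are independent given the coloring. So the second result has second moment at most $C^\ell n^2(\tr\Sig)^2$.

Here $L=O(\log n)$, and the absolute coefficients of each $\varphi_e$ in Lemma \ref{lem:exp} sum to at most $C^k$. Averaging over $n^{C'}$ independent colorings, with $C'$ large enough, therefore changes $\cM(\varphi_e)$ and $\cM^*(\varphi_e)/\tr(\Sig)$ by $o_{\PP}(n^{-1})$, uniformly over these polynomials. Hence \eqref{eq:three} and \eqref{eq:two} hold for the randomized linear functionals. The rest of the proof of Theorems \ref{thm:clt} and \ref{thm:var} is unchanged. \qed

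\end{document}
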